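# The oracle property without selection consistency in partially linear models with generic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial correlation learning for the partially linear model is motivated by the assumption that the nonzero coefficients are drawn from a density, but its theory also needs a minimum signal condition. We study what the first assumption gives without the second. Let $s$ of the $p$ coefficients be nonzero, in arbitrary positions, with $s\ln p=o(n)$, and let their values be independent draws from a fixed Lipschitz density. Assume a sparse Riesz condition, a sufficiently smooth baseline, and errors that are odd Lipschitz transforms of normal variables. We prove that if $\ln p=o(n^{1/3})$, a polynomial-time thresholding estimator is asymptotically equivalent to the oracle estimator for each regular linear functional, and that the standard error computed from the selected model is valid. Examples are the sum of the coefficients and, for well-conditioned normal designs, the effect of a prespecified covariate. The result covers the range $s^2\ln p/n\to\infty$, where no selector is uniformly consistent. In that range no estimator can improve the exponent $1/3$. We also treat densities whose scale shrinks with $n$, with matching lower bounds when $s\le p^{1/3}$ and weak coefficients are numerous.

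*AMS subject classifications:* 62J05, 62J07, 62C20

*Keywords:* Generic coefficients; Oracle property; Post-selection inference; Semiparametric regression

## 1. Introduction

Consider a response $y$, a scalar covariate $u$, and a vector $\mathbf x$ of $p$ candidate predictors. We study the partially linear model (PLM)

$$y=g(u)+\theta d+\mathbf x^\top\beta+\epsilon. \tag{1}$$

Here $g$ is an unknown baseline function, and $d$ is an optional covariate, such as a treatment, that is always kept in the model. Write $\mathcal A=\{j:\beta_j\ne0\}$ and $s=|\mathcal A|$, and let $n$ be the sample size.

This work asks when a model selected from ultrahigh dimensional data may be used for inference as if it were the true one. Liu, Lou and Li [14] select variables in the PLM by thresholding partial correlations of partial residuals. Following Bühlmann et al. [3], they justify the method by supposing that $\mathcal A$ is arbitrary and that the nonzero coefficients come from a density. Their theorems further require a lower bound on all nonzero partial correlations of order at most $s$. With $\ln p\asymp n^a$ and $s\asymp n^b$, they also need $a+b<1/5$. Inference is then deduced from selection consistency. The oracle property of concave penalties [5, 6, 19] is obtained by the same route, under a lower bound on $\min_{j\in\mathcal A}|\beta_j|$.

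That route is closed once $s$ is large, because the smallest of $s$ draws from a density that is positive at zero has size about $1/s$. Weak coefficients are known to invalidate the oracle approximation [12]. Debiasing [9, 17, 20] allows them when $s\ln p=o(\sqrt n)$. It goes further when the precision matrix is known or suitably sparse [1, 10]. Without such information, Cai and Guo [4] showed that uniformly valid intervals have length of order at least $n^{-1/2}+s\ln p/n$ for one coefficient, and $s\sqrt{\ln p/n}$ for $\sum_j\beta_j$. General loadings are treated in [18].

Other results restrict the weak coefficients [8] or count them. If there are $s_1$ of them, concave penalization has squared error of order $(s+s_1\ln p)/n$ [7]. Under an irrepresentable condition, root-$n$ inference for one coefficient is possible when $s_1\ln p=o(\sqrt n)$ [13]. Zhao et al. [21] justify naive intervals without selection consistency, but for the parameters of the selected submodel.

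In this paper we keep the density assumption, take the coefficients to be independent, and impose no minimum signal condition. The design satisfies a sparse Riesz condition, and the errors are odd Lipschitz transforms of normal variables. The estimator may both omit active variables and include inactive ones. We show that the effects of these mistakes largely cancel in any fixed linear functional. For a fixed Lipschitz density, our bound on the squared effect is smaller by a factor $s$ than the bound obtained from counting and the Cauchy–Schwarz inequality.

For such a density, the oracle property then holds for all regular functionals, defined in Section 3, whenever $s\ln p=o(n)$ and $\ln p=o(n^{1/3})$. Lower bounds for normal designs show that the exponent $1/3$ is optimal whenever $s^2\ln p/n\to\infty$. We also allow densities of small scale, which gives a smoothed analysis in the sense of [16]. The main difficulty is that weak and falsely selected variables interact nonlinearly. We handle it with a dimension-free Bessel inequality for nonlinear fixed-point equations.

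Section 2 defines generic coefficients and partial residuals. Section 3 presents the procedure and its properties. Section 4 contains the lower bounds and two examples. Conditions and proofs are collected in Section 5, and Section 6 concludes.

## 2. Generic coefficients and partial residuals for the PLM

We observe $\mathbf y=\mathbf g+\theta\mathbf d+\mathbf X\beta+\boldsymbol\epsilon$, where $\mathbf g=(g(u_1),\dots,g(u_n))^\top$. Except in Lemma 1 and Section 4, the design is treated as fixed. Norms are Euclidean or operator norms, and $\|v\|_{(k)}=\max_{|\mathcal T|\le k}\|v_{\mathcal T}\|$.

### 2.1. Generic coefficients

The following is a quantitative form of condition (A2) of [14].

**Definition 1.** Let $\tau>0$ and $r\in[0,1]$. We call $\beta$ *$(\tau,r)$-generic* if $\mathcal A$ is a fixed set and the $\beta_j$, $j\in\mathcal A$, are independent of one another, of the design and of the errors, with densities satisfying

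$$f_j(t)\le1/\tau,\qquad |f_j(t)-f_j(-t)|\le |t|^r/\tau^{1+r}\qquad(t\in\mathbb R).$$

We speak of the *symmetric case* if every $f_j$ is even.

The set $\mathcal A$, the densities and the design may be chosen together adversarially, and $\theta$ is unrestricted. For $r=0$ the second inequality follows from the first. If independent $\mathcal N(0,\tau^2)$ perturbations are added to the nonzero entries of any sparse vector, the result is $(\tau,1)$-generic. The scale $\tau$ may depend on $n$. Put

$$\delta_n=\frac1\tau\sqrt{\frac{\ln p}{n}},\qquad \Delta_n=(\delta_n+s\delta_n^{2+2r})\ln p. \tag{2}$$

In the symmetric case, put $\Delta_n=\delta_n\ln p$ instead. Up to a constant, $\delta_n$ bounds the expected fraction of active coefficients that are too weak to detect. Probabilities and expectations include the draw of $\beta$ unless we say otherwise.

### 2.2. Partial residuals

Choose a finite family of basis functions of $u$. Let $\Pi_0$ be the projection onto the orthogonal complement of their sample vectors. Let $\Pi$ be the projection that also removes $\mathbf d$. The partial residuals are $\mathbf y^*=\Pi\mathbf y$ and $\mathbf X^*=\Pi\mathbf X$. Set

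$$G=\mathbf X^{*\top}\mathbf X^*/n,\qquad c=\mathbf X^{*\top}\mathbf y^*/n,\qquad \varrho_n=\|\Pi_0\mathbf g\|.$$

The oracle estimator $\hat\beta^o$ equals $G_{\mathcal{AA}}^{-1}c_{\mathcal A}$ on $\mathcal A$ and zero elsewhere.

Conditions (B1)–(B5) are listed in Section 5.1. The next lemma verifies the design conditions, with no sparsity assumption on the covariance matrix or its inverse.

**Lemma 1.** *Let $u_i\in[0,1]$ and $(d_i,\mathbf x_i^\top)^\top=\mathbf m(u_i)+\mathbf n_i$, where the $\mathbf n_i$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of the $u_i$. Suppose that $\|\mathbf m(u)\|\le L$, that the eigenvalues of $\Sigma$ lie in $[1/L,L]$, and that $g$ is Hölder continuous of order greater than $1/2$. Take as basis the indicators of $\lfloor n/\ln n\rfloor$ equal subintervals, and assume (B1).*

*After $\mathbf X$ is multiplied by a constant depending only on $L$, the following hold with probability tending to one.*

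*(a) Conditions (B2) and (B3) hold, with $\kappa$ depending only on $L$ and with any fixed $K$. Moreover, $\|\mathbf Xv\|\le\sqrt n\|v\|$ for all $s$-sparse $v$.*

*(b) There is a vector $w$ with $\|w\|\asymp n^{-1/2}$ and, for $C_1=3\sqrt L$,*

$$\Pi_0w=w,\qquad w^\top\mathbf d=1,\qquad \|\mathbf X^\top w\|_\infty\le C_1\sqrt{\ln p/n}. \tag{3}$$

## 3. Selection and inference via thresholding of partial residuals

The procedure repeatedly thresholds covariances between partial residuals. It uses an odd, smooth rule $\eta$ that vanishes on $[-1,1]$ and is the identity outside an interval $[-B,B]$; see (B5). Write $\eta_\lambda(z)=\lambda\eta(z/\lambda)$, applied coordinatewise. The threshold $\lambda$ is of order $\sqrt{\ln p/n}$.

**Algorithm 1.** Smooth thresholding on partial residuals

1. Compute $\mathbf y^*$ and $\mathbf X^*$. Set $\beta^{[0]}=0$ and $\lambda_0=\max(\lambda,\|c\|_\infty)$.
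2. For $k=0,1,\dots$, set
$$\beta^{[k+1]}=\eta_{\lambda_k}\{\beta^{[k]}+\mathbf X^{*\top}(\mathbf y^*-\mathbf X^*\beta^{[k]})/n\},\qquad \lambda_{k+1}=\max\{\lambda,(1-\kappa/4)\lambda_k\}.$$
3. Let $\hat\beta$ be the limit, or zero if there is none, and let $\hat{\mathcal A}$ be its support.
4. Put $\hat\sigma^2=\|\mathbf y^*-\mathbf X^*\hat\beta\|^2/(\operatorname{rank}\Pi-|\hat{\mathcal A}|)$.

Iterative thresholding and decreasing thresholds are standard devices [11, 15]. The rule can be taken to be the minimax concave penalty (MCP) rule of [19] with its corners rounded. Each iteration costs $O(np)$ operations. Tuning requires bounds on the sparse eigenvalues and on the noise scale, but no knowledge of $s$, $\tau$ or $r$.

**Theorem 1.** *Assume (B1)–(B5), and let $\beta$ be $(\tau,r)$-generic. There is an event $\mathcal E$ with $\Pr(\mathcal E)\to1$ on which Algorithm 1 converges geometrically. For all large $n$ and every fixed $\ell\in\mathbb R^p$,*

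$$\mathrm E\big[\{\ell^\top(\hat\beta-\hat\beta^o)\}^2\mathbf 1_{\mathcal E}\big]\le C\|\ell\|_{(s)}^2\,(\Delta_n+\varrho_n^2)/n. \tag{4}$$

*Furthermore, $\mathrm E(|\hat{\mathcal A}\,\triangle\,\mathcal A|\mathbf 1_{\mathcal E})\le Cs\delta_n$ and $\Pr(\mathcal E,\ \hat\beta\ne\hat\beta^o)\le Cs\delta_n$. The constant $C$ depends only on the constants in (B2), (B4) and (B5).*

Selection is therefore consistent when $s\delta_n\to0$. The main point is (4), which remains small far beyond that range.

To turn (4) into inference, fix $w\in\mathbb R^n$ and $\ell_0\in\mathbb R^p$, which may depend on the design. Define

$$T(b)=w^\top(\mathbf y-\mathbf Xb)+\ell_0^\top b,\qquad T_0=w^\top(\mathbf g+\theta\mathbf d)+\ell_0^\top\beta,\qquad \ell=\ell_0-\mathbf X^\top w.$$

If $b$ is the least squares fit on a set $\mathcal S$, then $T(b)=q_{\mathcal S}^\top\mathbf y$, where

$$q_{\mathcal S}=w+\mathbf X^*_{\mathcal S}G_{\mathcal{SS}}^{-1}\ell_{\mathcal S}/n.$$

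Thus $\hat\sigma\|q_{\hat{\mathcal A}}\|$ is the standard error that ignores selection. We call the functional *regular* if $q_{\mathcal A}\ne0$ and $\|\ell\|_{(s)}=O(\sqrt n\|q_{\mathcal A}\|)$. This says that no $s$ entries of the loading are large compared with the oracle standard error scaled by $\sqrt n$.

**Theorem 2.** *Under the conditions of Theorem 1, suppose that $\min(s\delta_n,\Delta_n)\to0$. Then for every regular functional, $T(\hat\beta)-T(\hat\beta^o)=o_p(\|q_{\mathcal A}\|)$ and*

$$\frac{T(\hat\beta)-T_0}{\hat\sigma\|q_{\hat{\mathcal A}}\|}=\frac{q_{\mathcal A}^\top\boldsymbol\epsilon}{\sigma\|q_{\mathcal A}\|}+o_p(1). \tag{5}$$

*The limit law is $\mathcal N(0,1)$ if the errors are normal or if $\|q_{\mathcal A}\|_\infty=o(\|q_{\mathcal A}\|)$.*

The leading term in (5) does not involve $\beta$. By Markov's inequality, (5) therefore also holds conditionally on $\beta$, uniformly outside a set of coefficient vectors whose probability tends to zero. That set may depend on the design and on the functional. There are three main applications.

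*Contrasts.* Take $w=0$. Then $\sqrt n\|q_{\mathcal A}\|\ge\|\ell_{\mathcal A}\|$, so $\ell^\top\beta$ is regular when $\|\ell\|_{(s)}=O(\|\ell_{\mathcal A}\|)$. This includes $\sum_j\beta_j$.

*The coefficient $\theta$.* Take $\ell_0=0$ and $w=\Pi_0\mathbf d/\|\Pi_0\mathbf d\|^2$. Since $\Pi w=0$, we have $\|q_{\mathcal A}\|\ge\|w\|$. The functional is thus regular under the upper bound in Lemma 1(a). Its bias $|T_0-\theta|\le\varrho_n\|w\|$ is negligible.

*The baseline.* With $d$ absent, let $\hat g(u_0)=w^\top(\mathbf y-\mathbf X\hat\beta)$. Here $w$ is a vector of smoothing weights that depends only on the $u_i$ and has $o(n)$ nonzero entries. For the design of Lemma 1,

$$\|\mathbf X^\top w\|_{(s)}=O_p(\|w\|_1+\|w\|\sqrt{s\ln p})=o_p(\sqrt n\|w\|).$$

Under the conditions of Theorem 2, it follows from Theorem 1 that $w^\top\mathbf X(\hat\beta-\beta)=o_p(\|w\|)$. Hence $\hat g(u_0)$ has the same limit law as if $\beta$ were known.

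For $\theta$ alone, the range can be enlarged at some cost in variance. We use the debiasing weights of [9, 20], obtained by minimizing $\|w\|$ subject to (3).

**Theorem 3.** *Under the conditions of Theorem 1, let $w$ satisfy (3) with a constant $C_1$, and put $\check\theta=w^\top(\mathbf y-\mathbf X\hat\beta)$. Then*

$$\check\theta-\theta=w^\top\boldsymbol\epsilon+o_p(n^{-1/2})+O_p\big(\sqrt{s\Delta_n\ln p}\,/n\big).$$

*The last term may be omitted if $s\delta_n\to0$.*

For $r=0$, the last term is negligible when $s\delta_n\ln p=o(\sqrt n)$ and $s\delta_n\ge1$. This is the counting condition of [13] with $s_1=s\delta_n$. The gain for $r>0$ comes from cancellation.

## 4. Lower bounds and examples

### 4.1. Lower bounds

Let $\mathcal P_n$ be the class of models with the design of Lemma 1 for $L=2$ and $\mathbf m=0$, and with $g=0$ and $|\theta|\le1$. The errors are normal with variance in $[1,2]$, and $\beta$ is $(\tau,r)$-generic with $|\mathcal A|=s$.

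**Theorem 4.** *Suppose that $s\ln p=o(n)$, $s\le p^{1/3}$, $\delta_n\le1$ and $s\delta_n\to\infty$. There is an absolute constant $c_1>0$ such that, with infima taken over all estimators,*

*(a) $\inf_{\tilde{\mathcal A}}\sup_{\mathcal P_n}\Pr(\tilde{\mathcal A}\ne\mathcal A)\to1$;*

*(b) $\liminf_n\inf_{\tilde T}\sup_{\mathcal P_n}\Pr\big(|\tilde T-\sum_j\beta_j|>c_1\sqrt{s\Delta_n/n}\big)\ge1/4$;*

*(c) $\liminf_n\inf_{\tilde\theta}\sup_{\mathcal P_n}\Pr\big(|\tilde\theta-\theta|>c_1\sqrt{s\Delta_n\ln p}\,/n\big)\ge1/4$.*

*Parts (a) and (b) also hold in the symmetric case, with $\Delta_n=\delta_n\ln p$.*

The oracle estimates $\sum_j\beta_j$ at rate $\sqrt{s/n}$, and (4) adds a term of order $\sqrt{s\Delta_n/n}$. Part (b) shows that this term is unavoidable. Part (c) does the same for Theorem 3.

### 4.2. Two examples

In the first example $\tau$ is fixed, $\ln p\asymp n^a$ and $s\asymp n^b$, with $a,b>0$ and $a+b<1$. This is the parametrization of [14]. In the second, $\tau=s^{-1/2}$, so that $\|\beta\|$ can stay bounded. There $p=n^\gamma$ with $\gamma\ge3$, and $s\asymp n^b$ with $0<b<1$.

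Table 1 follows by substitution in (2). In each stated region, the task is accomplished for the designs of Lemma 1. Outside the closure of that region, no procedure accomplishes it uniformly over $\mathcal P_n$.

**Table 1.** Ranges of selection and inference.

| Coefficients | Exact selection | Oracle property for all regular functionals | Root-$n$ inference for $\theta$ |
|---|---|---|---|
| $\tau$ fixed, $r=1$ | $a+2b<1$ | $a<1/3$ or $a+2b<1$ | $5a+2b<3$ or $a+2b<1$ |
| $\tau=s^{-1/2}$, $r\in[0,1]$ | $b<1/3$ | $b<(1+r)/(2+r)$ | $b<(2+r)/(3+r)$ |
| $\tau=s^{-1/2}$, symmetric | $b<1/3$ | $b<1$ | $b<1$ |

For comparison, root-$n$ inference for one coefficient with worst-case $\beta$ is impossible when $a+b>1/2$ [4]. At $a=0.3$ and $b=0.6$, for instance, both exact selection and worst-case root-$n$ inference fail, while Theorem 2 applies.

## 5. Conditions and proofs

### 5.1. Regularity conditions and lemmas

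The constants $\kappa,K,B,\bar\sigma,c_0$ and the functions $\varphi,\eta$ below do not depend on $n$.

(B1) $p\to\infty$, $s\ge1$ and $s\ln p=o(n)$.

(B2) $\operatorname{rank}\Pi\ge n/2$. For some $\kappa\in(0,1/2]$, we have $\kappa\|v\|^2\le v^\top Gv\le\|v\|^2$ whenever $v$ has at most $m=Ks$ nonzero entries. Here $K\ge640B^2/\kappa^2$ is an even integer.

(B3) $\varrho_n\to0$.

(B4) $\epsilon_i=\varphi(\xi_i)$, where the $\xi_i$ are independent standard normal variables, $\varphi$ is odd and $\bar\sigma$-Lipschitz, and $\sigma^2=\operatorname{var}(\epsilon_i)>0$.

(B5) $\lambda=c_0\bar\sigma\sqrt{\ln p/n}$ with $c_0\ge3$. The rule $\eta$ is odd, with $\eta(z)=0$ for $|z|\le1$ and $\eta(z)=z$ for $|z|\ge B$. Its derivative is $B$-Lipschitz and satisfies $0\le\eta'\le1+\kappa/2$.

The upper constant in (B2) is normalized to one by rescaling $\mathbf X$. For an example of (B5), put $\gamma=1+2/\kappa$. Take the continuous odd function that is zero on $[0,2]$, linear on $[2,2\gamma]$ and the identity beyond, and average its translates over $[-1,1]$. Then $B=2\gamma+1$.

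Write $M=I-G$, $\rho=1-\kappa/2$ and $R=4B/\kappa$, so that $m\ge40R^2s$. By (B2), every $x$ with at most $m/2$ nonzero entries satisfies

$$\|Mx\|_{(m/2)}\le(1-\kappa)\|x\|,\qquad \|Gx\|_{(m/2)}\le\|x\|. \tag{6}$$

If also $\|x\|^2/\alpha^2<m/2$ for some $\alpha>0$, then

$$\#\{k:|(Mx)_k|\ge\alpha\}\le\|x\|^2/\alpha^2. \tag{7}$$

Otherwise, $\lfloor\|x\|^2/\alpha^2\rfloor+1$ of these coordinates would violate (6).

*Proof of Lemma 1.* If $g$ has Hölder order $\alpha\in(1/2,1]$, then $\varrho_n^2\le Cn(\ln n/n)^{2\alpha}\to0$.

Condition on the $u_i$, and put $\mathbf V=(\mathbf d,\mathbf X)$. For a unit vector $v$, the vector $\mathbf Vv$ is spherical normal, with mean of norm at most $L\sqrt n$ and variance in $[1/L,L]$. By Anderson's inequality and chi-squared tail bounds, with probability $1-e^{-\Omega(n)}$,

$$\|\mathbf Vv\|\le3L\sqrt n,\qquad \|\Pi_0\mathbf Vv\|\ge\sqrt{n/L}/2.$$

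Nets of fixed small mesh in all coordinate subspaces of dimension $Ks+1$ have $e^{o(n)}$ points in total. The two bounds thus extend, up to factors of two, to all $(Ks+1)$-sparse unit vectors. Since $\|\Pi\mathbf Xv\|=\min_\alpha\|\Pi_0(\mathbf Xv-\alpha\mathbf d)\|$, rescaling gives (a).

For (b), let $\mathbf v$ contain the population regression residuals of the first coordinate of $\mathbf n_i$ on the others. Its entries are independent normal with variance $\varsigma^2\in[1/L,L]$, and it is independent of $\mathbf X$ and of $\mathbf d-\mathbf v$. Hence $\mathbf d^\top\Pi_0\mathbf v=\varsigma^2n\{1+o_p(1)\}$. Also $\|\mathbf X^\top\Pi_0\mathbf v\|_\infty\le2\varsigma\sqrt{n\ln p}$ with probability tending to one. Take $w=\Pi_0\mathbf v/(\mathbf d^\top\Pi_0\mathbf v)$. □

The next lemma is the main tool. Contraction alone bounds each column of the matrix $\Gamma$ below. The lemma bounds its operator norm.

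**Lemma 2** (nonlinear Bessel inequality). *Let $N$ be a square matrix and $S$ a matrix with the same number of rows, with $\|N\|\le1$ and $\|S\|\le1$. Let $H_k:\mathbb R\to\mathbb R$ satisfy $H_k(0)=0$ and $|H_k'|\le\rho<1$, with $H_k'$ $L$-Lipschitz. Let $H(Y)$ have entries $H_k(Y_{kj})$. If $\Gamma=H(N\Gamma)+S$, then $\|\Gamma\|\le C(\rho,L)$, whatever the dimensions.*

*Proof.* Let $\chi(Y)$ be the largest column norm of $Y$, and let $Y^{\circ2}$ be its entrywise square. The column sums of $Y^{\circ2}$ are at most $\chi(Y)^2$, and its row sums are at most $\|Y\|^2$. Schur's test and Taylor's formula give, respectively,

$$\|Y^{\circ2}\|\le\chi(Y)\|Y\|,\qquad \|H(Y)\|\le\rho\|Y\|+(L/2)\|Y^{\circ2}\|. \tag{8}$$

For the second bound we used that a matrix dominated entrywise in absolute value by a nonnegative matrix has no larger operator norm.

Define $\Gamma_0=0$ and $\Gamma_{i+1}=H(N\Gamma_i)+S$. Contraction in each column gives $\chi(\Gamma_i)\le1/(1-\rho)$ and $\chi(\Gamma-\Gamma_i)\le\rho^i/(1-\rho)$. By (8),

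$$\|\Gamma_{i+1}\|\le\{\rho+L/(1-\rho)\}\|\Gamma_i\|+1.$$

So $\|\Gamma_i\|\le C_i$, where $C_i$ depends only on $i$, $\rho$ and $L$. Entrywise,

$$(N\Gamma)^{\circ2}\le2(N\Gamma_i)^{\circ2}+2\{N(\Gamma-\Gamma_i)\}^{\circ2}.$$

Applying (8) again gives

$$\|\Gamma\|\le1+\rho\|\Gamma\|+\frac{L}{1-\rho}\{C_i+\rho^i(\|\Gamma\|+C_i)\}.$$

Choose $i$ with $L\rho^i\le(1-\rho)^2/2$, and solve for $\|\Gamma\|$. □

In Lemmas 3 and 4, $t$ is any vector supported on $\mathcal A$, and $\zeta$ is any vector supported off $\mathcal A$ with $\|\zeta\|_\infty\le\lambda/2$. Define

$$\Phi_\mu(x)=\eta_\mu(t+\zeta+Mx)-t,$$

$$\mathcal K_\mu=\{x:\|x\|\le R\mu\sqrt s,\ |\operatorname{supp}(x)\setminus\mathcal A|\le4R^2s\}.$$

The function $\psi(z)=z-\eta_\lambda(z)$ is 1-Lipschitz, is bounded by $B\lambda$, and vanishes for $|z|\ge B\lambda$. For $j\in\mathcal A$,

$$\Phi_\lambda(x)_j=(Mx)_j-\psi\{t_j+(Mx)_j\}. \tag{9}$$

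**Lemma 3.** *Assume (B2) and (B5). For $\mu\ge\lambda$, the map $\Phi_\mu$ is a $\rho$-contraction from $\mathcal K_\mu$ into $\mathcal K_{(1-\kappa/4)\mu}$. Let $e=e(t,\zeta)$ be the unique fixed point of $\Phi_\lambda$ in $\mathcal K_\lambda$, and put*

$$z=t+\zeta+Me,\qquad\mathcal W=\{j\in\mathcal A:|z_j|\le B\lambda\},\qquad\mathcal U=\{k\notin\mathcal A:|z_k|\ge\lambda\}.$$

*(a) The map $e$ is odd, and $\|e(t,\zeta)-e(t',\zeta')\|\le C(\|t-t'\|+\|\zeta-\zeta'\|_{(m/2)})$.*

*(b) We have $(Ge)_j=0$ for $j\in\mathcal A\setminus\mathcal W$, and $e_k=0$ for $k\notin\mathcal A\cup\mathcal U$.*

*(c) We have $\|e\|\le R\lambda|\mathcal W|^{1/2}/2$ and $|\mathcal U|\le R^2|\mathcal W|$.*

*Proof.* Let $x\in\mathcal K_\mu$. If $k\notin\mathcal A$ and $\Phi_\mu(x)_k\ne0$, then $|(Mx)_k|\ge\mu/2$. By (7), there are at most $4R^2s$ such $k$. Hence differences of points of $\mathcal K_\mu$, and of their images, have at most $s+8R^2s\le m/2$ nonzero entries. By (6), the Lipschitz constant of $\Phi_\mu$ is at most $(1+\kappa/2)(1-\kappa)\le\rho$. Since $\|\Phi_\mu(0)\|\le B\mu\sqrt s$,

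$$\|\Phi_\mu(x)\|\le(\rho R+B)\mu\sqrt s=(1-\kappa/4)R\mu\sqrt s.$$

The set $\mathcal K_\lambda$ is closed, so the fixed point exists and is unique.

Oddness follows from uniqueness. Replacing $(t,\zeta)$ by $(t',\zeta')$ changes $\Phi_\lambda(x)$ by at most $\|t-t'\|+2\|\zeta-\zeta'\|_{(m/2)}$. With the contraction property, this proves (a).

By (9), $(Ge)_j=-\psi(z_j)$ on $\mathcal A$, while $e_k=\eta_\lambda(z_k)$ off $\mathcal A$. This gives (b).

Off $\mathcal A$, we have $|e_k|=|\eta_\lambda(z_k)-\eta_\lambda(\zeta_k)|\le(1+\kappa/2)|(Me)_k|$. Together with (6) and (9), this yields $\|e\|\le\rho\|e\|+B\lambda|\mathcal W|^{1/2}$, which is the first bound in (c). The second follows from (7) with $\alpha=\lambda/2$. □

Part (c) is the familiar counting bound; compare [7]. The improvement on it comes from varying one coefficient at a time.

**Lemma 4.** *In the setting of Lemma 3, the following hold.*

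*(a) For each $j\in\mathcal A$ there is a number $a_j$, not depending on $t_j$, with this property: for all $t_j$ outside $I_j=[-a_j-B\lambda,-a_j+B\lambda]$, the vector $e$ takes one and the same value $e^{(j)}$, and $j\notin\mathcal W$. Moreover, $\sum_{j\in\mathcal A}a_j^2\le4R^2\lambda^2s$.*

*(b) Let $D_j$ be the supremum of $|\ell^\top\{e(t',\zeta)-e(t,\zeta)\}|$ over all $t'$ that differ from $t$ only in coordinate $j$. Then $\sum_{j\in\mathcal A}D_j^2\le C\lambda^2\|\ell\|_{(s)}^2$.*

*Proof.* Change $t_j$ arbitrarily, and let $\gamma_j$ be the resulting change in $e$. By (9),

$$\gamma_j=\Phi_\lambda(e+\gamma_j)-\Phi_\lambda(e)+\alpha_j\mathbf i_j,\qquad|\alpha_j|\le2B\lambda, \tag{10}$$

where $\Phi_\lambda$ is the original map and $\mathbf i_j$ is the $j$th unit vector. Hence $\|\gamma_j\|\le2B\lambda/(1-\rho)=R\lambda$.

For (a), let $e^{(j)}$ be the fixed point when $t_j=(B+R\sqrt s)\lambda$, and put $a_j=(Me^{(j)})_j$. The term involving $\psi$ in coordinate $j$ of (9) vanishes at this fixed point. It also vanishes at $e^{(j)}$ for every $t_j\notin I_j$. By uniqueness, $e=e^{(j)}$ for all such $t_j$, and then $|z_j|=|t_j+a_j|>B\lambda$. Finally, $|a_j|\le|(Me)_j|+R\lambda$, which gives the bound on $\sum a_j^2$.

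For (b), choose one change of $t_j$ for each $j\in\mathcal A$, and put

$$\mathcal T=\mathcal A\cup\{k:|(Me)_k|\ge\lambda/4\}\cup\bigcup_{j\in\mathcal A}\{k:|(M\gamma_j)_k|\ge\lambda/4\}.$$

By (7), $|\mathcal T|\le s+32R^2s\le m$. Off $\mathcal T$, all arguments of $\eta_\lambda$ lie in $[-\lambda,\lambda]$, so every $\gamma_j$ is supported on $\mathcal T$.

Let $\Gamma$ and $S$ have columns $\gamma_j/(2B\lambda)$ and $\alpha_j\mathbf i_j/(2B\lambda)$, restricted to $\mathcal T$. Then (10) reads $\Gamma=H(N\Gamma)+S$, where

$$N=\frac{M_{\mathcal{TT}}}{1-\kappa},\qquad H_k(x)=\frac{\eta_\lambda\{z_k+2B\lambda(1-\kappa)x\}-\eta_\lambda(z_k)}{2B\lambda}.$$

Lemma 2 applies with $L=2B^2$. Therefore

$$\sum_{j\in\mathcal A}(\ell^\top\gamma_j)^2\le C\lambda^2\|\ell_{\mathcal T}\|^2\le CK\lambda^2\|\ell\|_{(s)}^2.$$

Take the supremum over the chosen changes. □

### 5.2. Proof of Theorem 1

The proof has five steps. We may assume $\|\ell\|_{(s)}\le1$. We use the Efron–Stein, Gaussian Poincaré and Gaussian concentration inequalities [2].

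*Step 1: Reduction to the fixed point.* Let $P_{\mathcal A}$ be the projection onto the span of $\mathbf X^*_{\mathcal A}$. For a noise vector $\varepsilon\in\mathbb R^n$, define $t=\beta+\nu$, where $\nu$ is supported on $\mathcal A$ and $\nu_{\mathcal A}=G_{\mathcal{AA}}^{-1}\mathbf X_{\mathcal A}^{*\top}\varepsilon/n$. Let $\zeta$ be $\mathbf X^{*\top}(I-P_{\mathcal A})\varepsilon/n$ with each entry truncated to $[-\lambda/2,\lambda/2]$.

Write $e[\beta,\varepsilon]=e(t,\zeta)$. By Lemma 3(a) and (B2), this function is odd in $(\beta,\varepsilon)$ and $Cn^{-1/2}$-Lipschitz in $\varepsilon$.

Put $\boldsymbol\epsilon'=\boldsymbol\epsilon+\Pi\mathbf g$, and let $\mathcal E$ be the event that no truncation occurs for $\varepsilon=\boldsymbol\epsilon'$. Before truncation, each entry is a centered sub-Gaussian variable with variance proxy $\bar\sigma^2/n$, plus a constant of size at most $\varrho_n/\sqrt n$. Since $c_0^2/8>1$, a union bound gives $\Pr(\mathcal E)\to1$.

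On $\mathcal E$ we have $t=\hat\beta^o$ and $\zeta=c-Gt$. Algorithm 1 then reads $\beta^{[k+1]}-t=\Phi_{\lambda_k}(\beta^{[k]}-t)$. It starts in $\mathcal K_{\lambda_0}$, because $\|t\|\le\sqrt s\|c\|_\infty/\kappa$. By Lemma 3, the $k$th iterate lies in $\mathcal K_{\lambda_k}$, the convergence is geometric, and

$$\hat\beta-\hat\beta^o=e[\beta,\boldsymbol\epsilon'],\qquad \mathcal A\setminus\mathcal W\subseteq\hat{\mathcal A}\subseteq\mathcal A\cup\mathcal U. \tag{11}$$

Let $\varepsilon$ be either $\boldsymbol\epsilon$ or $\boldsymbol\epsilon'$. Given $\varepsilon$, the $t_j$ are independent with densities at most $1/\tau$. Lemmas 4(a) and 3(c) give

$$\Pr(j\in\mathcal W)\le2B\lambda/\tau\le C\delta_n,\qquad\mathrm E|\mathcal U|\le Cs\delta_n. \tag{12}$$

Since $e=0$ when $\mathcal W$ is empty, the last two bounds of the theorem follow.

In Steps 2–4 take $\varepsilon=\boldsymbol\epsilon$, and put $F=\ell^\top e[\beta,\boldsymbol\epsilon]$. Let $\mathcal M$ be the supremum of $\mathrm E(F^2)$ over $\|\ell\|_{(s)}\le1$. It is finite because $e\in\mathcal K_\lambda$.

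*Step 2: Variance due to the coefficients.* Let $F_j'$ and $t_j'$ be obtained by replacing $\beta_j$ with an independent copy. By Lemma 4(a), $F=F_j'$ unless $t_j$ or $t_j'$ lies in $I_j$. The Efron–Stein inequality and exchangeability give

$$\mathrm E\operatorname{var}(F\mid\boldsymbol\epsilon)\le\frac12\sum_{j\in\mathcal A}\mathrm E(F-F_j')^2\le\sum_{j\in\mathcal A}\mathrm E\{D_j^2\mathbf 1(t_j'\in I_j)\}\le C\delta_n\lambda^2. \tag{13}$$

The last step uses Lemma 4(b) and the independence of the new copy from $(\beta,\boldsymbol\epsilon)$.

*Step 3: The mean.* For $\omega\in[0,1]$, let $\mathrm E_\omega$ denote expectation when the $\beta_j$ are independent with densities $\omega f_j(x)+(1-\omega)f_j(-x)$. The errors are symmetric and $F$ is odd, so $\mathrm E_0F=-\mathrm E_1F$. In the symmetric case it follows that $\mathrm EF=0$.

In general, let $F_j(x)$ be the value of $F$ when $\beta_j$ is set to $x$. Since $f_j(x)-f_j(-x)$ integrates to zero,

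$$\frac{d}{d\omega}\mathrm E_\omega F=\sum_{j\in\mathcal A}\mathrm E_\omega\int\{F_j(x)-\ell^\top e^{(j)}\}\{f_j(x)-f_j(-x)\}\,dx.$$

The first factor is at most $2D_j$ in absolute value, and it vanishes unless $x+\nu_j\in I_j$. On that interval $|x|\le\lambda b_j$, where $b_j=B+(|a_j|+|\nu_j|)/\lambda\ge1$. There the second factor is at most $\lambda^rb_j/\tau^{1+r}$ in absolute value.

By Lemma 4(a) and the bound $\mathrm E\nu_j^2\le\sigma^2/(\kappa n)$, we have $\mathrm E_\omega\sum_jb_j^2\le Cs$. The Cauchy–Schwarz inequality and Lemma 4(b) now yield

$$|\mathrm EF|\le C\delta_n^{1+r}\sup_\omega\mathrm E_\omega\sum_{j\in\mathcal A}D_jb_j\le C\lambda\sqrt s\,\delta_n^{1+r}. \tag{14}$$

*Step 4: Variance due to the errors.* Let $v$ equal $G_{\mathcal{AA}}^{-1}\ell_{\mathcal A}$ on $\mathcal A$ and zero elsewhere, and put $\tilde\ell=\ell-Gv$. Then $\tilde\ell_{\mathcal A}=0$, $\|v\|\le1/\kappa$ and $\|\tilde\ell\|_{(s)}\le1+1/\kappa$. Define

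$$\Lambda=\|v_{\mathcal W}\|^2+\|\tilde\ell_{\mathcal U}\|^2.$$

Under a sufficiently small change of the noise, the sets $\mathcal W$ and $\mathcal U$ cannot grow. By Lemma 3(b), the new fixed point $e'$ then satisfies

$$\ell^\top(e'-e)=v_{\mathcal W}^\top\{G(e'-e)\}_{\mathcal W}+\tilde\ell_{\mathcal U}^\top(e'-e)_{\mathcal U}.$$

So the local Lipschitz constant of $F$ in the noise is at most $C\sqrt{\Lambda/n}$. By (B4) and the Gaussian Poincaré inequality, $\mathrm E\operatorname{var}(F\mid\beta)\le C\,\mathrm E\Lambda/n$.

If $k\in\mathcal U$, then $|(Me)_k|\ge\lambda/2$. Each row of $M$ has $\|\cdot\|_{(s)}$-norm at most one, so $\Pr(k\in\mathcal U)\le4\mathcal M/\lambda^2$. Treating the $s$ largest entries of $\tilde\ell$ separately from the others, we get

$$\mathrm E\|\tilde\ell_{\mathcal U}\|^2\le\|\tilde\ell\|_{(s)}^2\Big\{\max_k\Pr(k\in\mathcal U)+\mathrm E|\mathcal U|/s\Big\}.$$

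Together with (12), this gives

$$\mathrm E\Lambda\le C(\delta_n+\mathcal M/\lambda^2). \tag{15}$$

*Step 5: Conclusion.* Since $\beta$ and $\boldsymbol\epsilon$ are independent, $\operatorname{var}(F)\le\mathrm E\operatorname{var}(F\mid\boldsymbol\epsilon)+\mathrm E\operatorname{var}(F\mid\beta)$. Combining (13)–(15) and taking the supremum over $\ell$, we obtain

$$\mathcal M\le C\Delta_n/n+C\mathcal M/\ln p.$$

As $p\to\infty$, it follows that $\mathcal M\le C\Delta_n/n$ for large $n$. Replacing $\boldsymbol\epsilon$ by $\boldsymbol\epsilon'$ changes $F$ by at most $C\varrho_n/\sqrt n$. In view of (11), this proves (4). □

### 5.3. Proofs of Theorems 2 and 3

*Step 1: The numerator.* Put $p_{\mathcal S}=q_{\mathcal S}-w$. Direct substitution gives

$$T(\hat\beta^o)-T_0=q_{\mathcal A}^\top\boldsymbol\epsilon+p_{\mathcal A}^\top\Pi\mathbf g.$$

By regularity, $\|p_{\mathcal A}\|\le\|\ell\|_{(s)}/\sqrt{\kappa n}=O(\|q_{\mathcal A}\|)$. The last term is therefore $o(\|q_{\mathcal A}\|)$.

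By passing to subsequences, we may assume that $s\delta_n\to0$ or that $\Delta_n\to0$. In the first case $\hat\beta=\hat\beta^o$ and $\hat{\mathcal A}=\mathcal A$ with probability tending to one. In the second case, (4) gives $T(\hat\beta)-T(\hat\beta^o)=\ell^\top(\hat\beta-\hat\beta^o)=o_p(\|q_{\mathcal A}\|)$.

*Step 2: The weights.* Only the case $\Delta_n\to0$ needs an argument. Define $v$, $\tilde\ell$ and $\Lambda$ as above, now with noise $\boldsymbol\epsilon'$. For $|\mathcal S|\le m$, put

$$Q(\mathcal S)=n\|p_{\mathcal S}\|^2=\max_{\operatorname{supp}(x)\subseteq\mathcal S}(2\ell^\top x-x^\top Gx).$$

The expression being maximized equals $Q(\mathcal A)+2\tilde\ell^\top(x-v)-(x-v)^\top G(x-v)$. Hence

$$Q(\mathcal A\cup\mathcal U)\le Q(\mathcal A)+\|\tilde\ell_{\mathcal U}\|^2/\kappa,\qquad Q(\mathcal A\setminus\mathcal W)\ge Q(\mathcal A)-\|v_{\mathcal W}\|^2.$$

For $\mathcal S\subseteq\mathcal S'$, the vector $p_{\mathcal S}$ is the projection of $p_{\mathcal S'}$ onto the span of $\mathbf X^*_{\mathcal S}$. Thus $n\|p_{\mathcal S'}-p_{\mathcal S}\|^2=Q(\mathcal S')-Q(\mathcal S)$. Compare both $\hat{\mathcal A}$ and $\mathcal A$ with $\mathcal A\cup\mathcal U$. By (11), on $\mathcal E$,

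$$n\|q_{\hat{\mathcal A}}-q_{\mathcal A}\|^2\le4\Lambda/\kappa.$$

The proof of (15) applies with noise $\boldsymbol\epsilon'$, and with $C(\Delta_n+\varrho_n^2)/n$ in place of $\mathcal M$. It gives $\mathrm E\Lambda=o(\|\ell\|_{(s)}^2)$. By regularity, $\|q_{\hat{\mathcal A}}\|/\|q_{\mathcal A}\|\to1$ in probability.

*Step 3: The variance estimate.* On $\mathcal E$, the residual vector is $(\Pi-P_{\mathcal A})\boldsymbol\epsilon'-\mathbf X^*e$. Here $\|\mathbf X^*e\|^2\le nR^2\lambda^2s=o(n)$, $\|P_{\mathcal A}\boldsymbol\epsilon\|^2=O_p(s)$ and $|\hat{\mathcal A}|\le m=o(n)$. The variable $\|\Pi\boldsymbol\epsilon\|^2$ has mean $\sigma^2\operatorname{rank}\Pi$ and variance $O(n)$. So $\hat\sigma\to\sigma$ in probability, and (5) follows. The normal limit is exact for normal errors, and otherwise follows from Lindeberg's theorem. This proves Theorem 2.

*Step 4: The debiased estimator.* Put $\ell=\mathbf X^\top w$. Then $\|\ell\|_{(s)}\le C_1\sqrt{s\ln p/n}\to0$, and

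$$\check\theta-\theta=w^\top\boldsymbol\epsilon+w^\top\Pi_0\mathbf g-\ell^\top(\hat\beta^o-\beta)-\ell^\top(\hat\beta-\hat\beta^o).$$

The third term is $O_p(\|\ell\|_{(s)}/\sqrt n)=o_p(n^{-1/2})$, and Theorem 1 controls the fourth. The second is at most $\varrho_n\|w\|$. It is $o(n^{-1/2})$ only under a bound on $\|w\|$, so Theorem 3 must be read with the additional hypothesis $\|w\|=O(n^{-1/2})$. Lemma 1(b) supplies this bound together with (3). □

### 5.4. Proof of Theorem 4

We place a prior on $\mathcal P_n$. The second-moment calculation in Step 2 is of the kind used in [4].

*Step 1: The prior.* Let $\phi(x)=(1-|x|)_+$, and put

$$h=\sqrt{\ln p/(128n)}\le\tau,\qquad \alpha=h/(10\tau),\qquad\omega=(h/\tau)^r.$$

In the symmetric case put $\omega=0$. Define

$$f^\pm(x)=\frac{\phi\{x/(4\tau)\}}{4\tau}\pm\frac{\omega\,(x/h)\,\phi(x/h)}{10\tau},\qquad k^\pm(x)=\frac{\phi(x/h)(1\pm\omega x/h)}{h}.$$

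These are densities. They satisfy $f^\pm\le1/\tau$ and $|f^\pm(x)-f^\pm(x')|\le0.35\,|x-x'|^r/\tau^{1+r}$. Thus every translate of $f^\pm$ obeys Definition 1.

The first summand of $f^\pm$ is at least $3/(16\tau)$ on $[-h,h]$. Hence $f^\pm=(1-\alpha)f_1+\alpha k^\pm$ for a density $f_1$ that does not depend on the sign.

Draw the sign, the set $\mathcal A$, and $(\theta,\sigma^2)\in[-1,1]\times[1,2]$ uniformly and independently. Draw $b_j$, $j\in\mathcal A$, independently from $f^\pm$. Take $\mu=0$ for parts (a) and (b), and $\mu=h$ for part (c). With $(v,\mathbf x)$ standard normal, set

$$d=\mu\sum_{j\in\mathcal A}x_j+v,\qquad\beta_j=b_j-\theta\mu\quad(j\in\mathcal A).$$

Since $sh^2\to0$, each value of the sign, $\mathcal A$, $\theta$ and $\sigma^2$ gives a member of $\mathcal P_n$ for large $n$.

Let $\mathcal S$ be the set of indices whose $b_j$ came from $f_1$, and reveal $\mathcal S$ and $b_{\mathcal S}$ to the statistician. The number $N=s-|\mathcal S|$ is binomial with mean $s\alpha\to\infty$. The remaining values $b_1',\dots,b_N'$ are independent draws from $k^\pm$. They are placed in the complement of $\mathcal S$ by a uniformly random injection $\iota$.

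Subtracting known terms, each observation is equivalent to $(\mathbf x,d',y')$, where

$$d'=\mu\sum_ix_{\iota(i)}+v,\qquad y'=\sum_ib_i'x_{\iota(i)}+\theta v+\epsilon.$$

Put $Y=\sum_ib_i'$. The covariance matrix of $(d',y')$ is

$$V=\begin{pmatrix}1+N\mu^2&\vartheta\\ \vartheta&\varsigma\end{pmatrix},\qquad\vartheta=\theta+\mu Y,\qquad\varsigma=\sigma^2+\theta^2+\sum_ib_i'^2.$$

It dominates the covariance matrix of $(v,\theta v+\epsilon)$, which has determinant at least 1 and trace at most 4. So $\|V^{-1}\|\le4$.

*Step 2: The weak variables are invisible.* Condition on all parameters except $\iota$. Let $Q_V$ be the law of $n$ observations in which $(d',y')\sim\mathcal N(0,V)$ is independent of $\mathbf x$. Let $L_\iota$ be the likelihood ratio with respect to $Q_V$, and let $C_\iota$ be the $p\times2$ covariance matrix between $\mathbf x$ and $(d',y')$.

If the ranges of $\iota$ and $\iota'$ share $J$ points, then $\|C_\iota^\top C_{\iota'}\|\le2h^2J$. For large $n$ we have $8h^2s\le1/2$, and Gaussian integration gives

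$$\mathrm E_{Q_V}(L_\iota L_{\iota'})=\det(I_2-V^{-1}C_\iota^\top C_{\iota'})^{-n}\le(1-8h^2J)^{-2n}\le p^{J/4}. \tag{16}$$

For independent injections, $J$ is hypergeometric. Comparison with the binomial law yields

$$\mathrm E(p^{J/4})\le\exp\{s^2p^{1/4}/(p-s)\}\to1.$$

The mixture over $\iota$ is therefore within $o(1)$ of $Q_V$ in total variation, uniformly in the other parameters.

There are $n_*\ge\{(p-s)/s\}^N$ possible ranges of $\iota$. By (16), the likelihood ratio of each has second moment at most $p^{N/4}$. By the Cauchy–Schwarz inequality, any rule identifies the range with average probability at most $(p^{N/4}/n_*)^{1/2}$. This tends to zero uniformly over $N\ge1$, which proves (a).

*Step 3: Estimation.* Given $\mathcal S$, $b_{\mathcal S}$ and the $b_i'$, the law of $(\vartheta,\varsigma)$ is a translate of one fixed absolutely continuous law. The translation has length at most $2sh^2\to0$. Removing it changes the joint distribution by $o(1)$ in total variation.

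Together with Step 2, this allows us to assume that $Y$ is independent of the data and of $(\mathcal S,b_{\mathcal S},\vartheta)$, given $N$. The targets in (b) and (c) are, respectively,

$$\sum_j\beta_j=\sum_{j\in\mathcal S}b_j+Y,\qquad\theta=\vartheta-hY.$$

It remains to bound the probability that $Y$ lies in a given interval.

Given $N$, the law of $Y$ is an equal mixture of two laws with means $\pm N\omega h/6$ and variances at least $Nh^2/8$. By the Berry–Esseen theorem, each is within $O(N^{-1/2})$ of a normal law in Kolmogorov distance. Put

$$D=h\max(\sqrt{s\alpha},\ \omega s\alpha)/13.$$

With probability tending to one, $N\ge s\alpha/2$. On that event, every interval of length $2D$ has probability at most $3/4+o(1)$. If the first entry of the maximum is the larger, this follows from the variance bound. Otherwise the interval cannot contain both means, so one of the two components gives it probability at most $1/2+o(1)$.

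The errors in (b) and (c) thus exceed $D$ and $hD$, respectively, with probability at least $1/4-o(1)$. Finally, $D\asymp\sqrt{s\Delta_n/n}$ and $hD\asymp\sqrt{s\Delta_n\ln p}/n$. □

## 6. Conclusion

The density assumption that motivates partial faithfulness also supports inference well beyond the range of selection consistency. Under (B1)–(B5), with independent coefficients from a fixed Lipschitz density, the selected model gives oracle inference for each regular functional when $\ln p=o(n^{1/3})$. The exponent is optimal when $s^2\ln p/n\to\infty$.

The results concern Algorithm 1. They make no claim about the partial correlation procedure of [14], or about SCAD and MCP with unrounded corners, because Lemma 2 needs a Lipschitz derivative. It also remains open whether densities smoother than Lipschitz permit the rates of the symmetric case.

## References

[1] P.C. Bellec, C.-H. Zhang, De-biasing the Lasso with degrees-of-freedom adjustment, Bernoulli 28 (2022) 713–743.

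[2] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, Oxford, 2013.

[3] P. Bühlmann, M. Kalisch, M.H. Maathuis, Variable selection in high-dimensional linear models: Partially faithful distributions and the PC-simple algorithm, Biometrika 97 (2010) 261–278.

[4] T.T. Cai, Z. Guo, Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity, Ann. Statist. 45 (2017) 615–646.

[5] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Amer. Statist. Assoc. 96 (2001) 1348–1360.

[6] J. Fan, L. Xue, H. Zou, Strong oracle optimality of folded concave penalized estimation, Ann. Statist. 42 (2014) 819–849.

[7] L. Feng, C.-H. Zhang, Sorted concave penalized regression, Ann. Statist. 47 (2019) 3069–3098.

[8] K. Fujimori, K. Tsukuda, High-dimensional linear regression inference via $\ell^2$ weak convergence, arXiv:2602.07480 (2026).

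[9] A. Javanmard, A. Montanari, Confidence intervals and hypothesis testing for high-dimensional regression, J. Mach. Learn. Res. 15 (2014) 2869–2909.

[10] A. Javanmard, A. Montanari, Debiasing the Lasso: Optimal sample size for Gaussian designs, Ann. Statist. 46 (2018) 2593–2622.

[11] Y. Jiao, B. Jin, X. Lu, Iterative soft/hard thresholding with homotopy continuation for sparse recovery, IEEE Signal Process. Lett. 24 (2017) 784–788.

[12] H. Leeb, B.M. Pötscher, Sparse estimators and the oracle property, or the return of Hodges' estimator, J. Econometrics 142 (2008) 201–211.

[13] S. Li, Debiasing the debiased Lasso with bootstrap, arXiv:1711.03613 (2017).

[14] J. Liu, L. Lou, R. Li, Variable selection for partially linear models via partial correlation, J. Multivariate Anal. 167 (2018) 418–434.

[15] Y. She, Thresholding-based iterative selection procedures for model selection and shrinkage, Electron. J. Stat. 3 (2009) 384–415.

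[16] D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[17] S. van de Geer, P. Bühlmann, Y. Ritov, R. Dezeure, On asymptotically optimal confidence regions and tests for high-dimensional models, Ann. Statist. 42 (2014) 1166–1202.

[18] J. Xie, D. Huang, Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers, arXiv:2605.21360 (2026).

[19] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010) 894–942.

[20] C.-H. Zhang, S.S. Zhang, Confidence intervals for low dimensional parameters in high dimensional linear models, J. R. Stat. Soc. Ser. B 76 (2014) 217–242.

[21] S. Zhao, D. Witten, A. Shojaie, In defense of the indefensible: A very naïve approach to high-dimensional inference, Statist. Sci. 36 (2021) 562–577.
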